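\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
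\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}

\title{On faithful radii and Milnor numbers of KKT points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the origin be a KKT point, with finite Milnor number $\mu$, of an
equality-constrained polynomial optimization problem in $n$ variables.
Suppose that the coefficients are integers of $\tau$ bits; the degrees
are arbitrary. We ask which power of $\mu$ governs the number of bits
of a faithful radius, within which local and global extremality agree.
Known methods give an exponent linear in $n$. We prove that the true
exponent is $\ln n+O(1)$. After a generic linear change of coordinates,
$\exp(-C_n\tau\mu^{\ln n+7})$ is always a faithful radius. On the other
hand, a strict local minimizer can be beaten at distance
$\exp(-c_n\tau\mu^{\ln n-1})$. The same logarithmic exponent governs
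the separation of a root of multiplicity $\mu$ of a square integer
polynomial system from the other roots.
\end{abstract}
\subjclass[2020]{90C23, 14B05, 68W30}
\keywords{KKT points, faithful radii, tangency varieties, Milnor
numbers, heights, root separation}
\maketitle

\section{Introduction}

We study the optimization problem
\begin{equation}\label{eq:P}
\min_{x\in\RR^n}\ f(x)\qquad\text{s.t.}\qquad g_1(x)=\cdots=g_l(x)=0,
\end{equation}
where $0\le l<n$ and $f,g_1,\ldots,g_l$ are polynomials whose
coefficients are integers of absolute value at most $2^\tau$. Write $S$
for the feasible set. We suppose that the origin is a
Karush--Kuhn--Tucker (KKT) point with $f(0)=0$, and that the vectors
$\nabla g_i(0)$ are linearly independent. We also suppose that the
origin has finite multiplicity $\mu$ as a complex solution of the KKT
system. Equivalently, $\mu$ is the Milnor number of $f|_S$.

Second derivatives decide whether the origin is a local minimizer when
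$\mu=1$. For degenerate points, Guo and Ph\d{a}m \cite{GP} introduced
the notion of a \emph{faithful radius}, and Guo, Kim, Jiao and
Ph\d{a}m \cite{GKJP} extended it to constrained problems. Inside a ball
of such a radius the tangency variety is connected and meets $\{f=0\}$
only at the center, so the global extrema of $f$ on the feasible part
of the ball reveal the type of the point. Both papers compute a
faithful radius, after a generic linear change of coordinates if
necessary; see also \cite{Pham}.

A faithful radius is a local object, and $\mu$ measures how degenerate
the point is. It is therefore natural to ask:
\begin{quote}
\emph{What is the least exponent $\gamma_n$ such that
$O(\tau\mu^{\gamma_n})$ bits always suffice for a faithful radius,
whatever the degrees are?}
\end{quote}

The estimates that we know of point to an exponent linear in $n$. The
gap theorems of elimination theory and real algebraic geometry
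\cite{Canny,EMT,BR,JPT} give $\tau d^{O(n)}$ bits for data of degree
$d$. Truncation at a degree comparable to $\mu$ turns this into
$\tau\mu^{O(n)}$. Local separation bounds for special classes of
multiple roots appear in \cite{DS,HJLZ,LLZ}; they are expressed through
condition numbers. The closest general result is due to Binyamini and
Novikov \cite[Theorem~1]{BN}. It isolates an arbitrary root of
multiplicity $\mu$ in terms of a minor of degree
$\binom{n+\mu}{n}-\mu$ in the Taylor coefficients. For integer data,
the contribution of $\tau$ to the resulting number of bits is of order
$\tau\mu^n$. Since the local algebra has dimension only $\mu$, one may
hope that $\gamma_n$ is in fact bounded.

The exponent turns out to be neither linear nor bounded. We prove that
\begin{equation}\label{eq:main}
\ln n-1\ \le\ \gamma_n\ \le\ \ln n+7\qquad(n\ge4);
\end{equation}
see Theorems~\ref{th:faithful} and~\ref{th:sharp} and
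Corollary~\ref{cor:gamma}. In the upper bound, $n$ can be replaced by
the corank of the reduced Hessian. Along the way we lower the exponent
for the separation of a multiple root of any square integer system
from $n$ to $\ln n+5$ (Theorem~\ref{th:sep}), which is again optimal up
to an additive constant.

The logarithm comes from a harmonic sum. After $j-1$ generic hyperplane
sections, a local algebra of dimension $\mu$ has nilpotency index
$O(\mu^{1/j})$. We remove the hyperplanes in blocks and show that each
one multiplies the height of the algebra by little more than this
index. The total cost is about $\mu^{1+1/2+\cdots+1/n}$. Conversely, on
the cone over a product of projective lines, almost all of these
factors can be realized together, while their contributions to the
multiplicity only add up.

Several ingredients are borrowed. Heights of linear subspaces go back
to Schmidt \cite{Schmidt}. Bezoutians are a standard tool for
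arithmetic Nullstellens\"atze \cite{KPS}. Exponents attached to a flag
of generic sections were compared with the multiplicity by Hickel
\cite{Hickel}. We twice differentiate with respect to generic
parameters, in the spirit of Teissier's idealistic Bertini theorem
\cite{Teissier}. Finally, chains of equations $\zeta_s=\zeta_{s-1}^d$
are the classical extremal examples for gap theorems \cite{Canny,EMT}.

Section~\ref{sec:pre} collects definitions and the algebraic facts that
we need. Section~\ref{sec:heights} bounds heights of local algebras and
deduces the separation theorem. Faithful radii are estimated in
Section~\ref{sec:faithful}, and the examples are constructed in
Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:pre}

The letter $C$ denotes positive constants that depend only on $n$ and
may change from line to line. We write $\|\cdot\|$ for the Hermitian
norm and the associated operator norm, and $\|G\|_1$ for the sum of the
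absolute values of the coefficients of a polynomial $G$. A polynomial
has \emph{size at most $\tau$} if its coefficients are integers of
absolute value at most $2^\tau$; always $\tau\ge1$. We often use that a
nonzero polynomial of degree at most $d$ cannot vanish on a grid with
$d+1$ values in each coordinate.

\subsection{Tangency varieties and faithful radii}

Let $\Sigma$ be the set of KKT points of \eqref{eq:P}. For a symmetric
positive definite matrix $P$, put
\[
\BB_{P,R}:=\{x\in\RR^n\mid x^TPx\le R^2\}.
\]
The \emph{tangency variety} $\Gamma_P$ is the set of $x\in S$ at which
the vectors $\nabla f(x)$, $\nabla g_1(x),\ldots,\nabla g_l(x)$ and
$Px$ are linearly dependent. It is a real algebraic set containing
$\Sigma$.

\begin{definition}\label{def:faithful}
A number $R>0$ is a \emph{$P$-faithful radius} if
\begin{enumerate}
\item[(i)] $\Sigma\cap\BB_{P,R}=\{0\}$;
\item[(ii)] $\Gamma_P\cap\BB_{P,R}$ is connected;
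\item[(iii)] $f$ has no zero on $\Gamma_P\cap\BB_{P,R}$ other than $0$.
\end{enumerate}
\end{definition}

If $P=A^{-T}A^{-1}$, this is \cite[Definition~4.1]{GKJP} for the
problem obtained by substituting $Ax$ for $x$. Choosing $P$ thus
amounts to the change of coordinates in \cite[Algorithm~5.1]{GKJP}.

\begin{theorem}[{\cite[Theorem~4.4]{GKJP}}]\label{th:GKJP}
Let $R$ be $P$-faithful. The origin is a local minimizer (resp.,
maximizer) of $f$ on $S$ if and only if $f\ge0$ (resp., $f\le0$) on
$S\cap\BB_{P,R}$.
\end{theorem}

\subsection{Local algebra}

Let $\cO=\QQ[[x_1,\ldots,x_n]]$, with maximal ideal $\fm$, and let
$\ell(\fa)=\dim_\QQ\cO/\fa$. By Nakayama's lemma, $\ell(\fa)\le\mu$ if
and only if $\ell(\fa+\fm^{\mu+1})\le\mu$, and in that case
$\fm^\mu\subset\fa$.

Suppose that $G_1,\ldots,G_n\in\fm$ generate an ideal $\fa$ of finite
colength. Then they form a regular sequence in any order, and
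\[
\ell(\langle G_1^{a_1},\ldots,G_n^{a_n}\rangle)=a_1\cdots a_n\,\ell(\fa).
\]
If $G_i=\sum_jA_{ij}x_j$, then $\det(A_{ij})\notin\fa$ by Wiebe's lemma
\cite[Section~2.3]{BH}.

\begin{theorem}[Eakin--Sathaye \cite{ES}; see also \cite{HS}]
\label{th:ES}
Let $(A,\fn)$ be a Noetherian local ring with infinite residue field,
and let $i,j\ge1$. If $\dim\fn^i/\fn^{i+1}<\binom{i+j}{j}$, then
$\fn^i=\langle L_1,\ldots,L_j\rangle\fn^{i-1}$ for generic linear
combinations $L_1,\ldots,L_j$ of generators of $\fn$.
\end{theorem}

\begin{theorem}[Northcott--Rees, Brian\c con--Skoda; see \cite{HS}]
\label{th:BS}
Let $I$ be a proper ideal of a regular local ring of dimension $d\ge1$
with infinite residue field. Then $d$ generic linear combinations of
generators of $I$ generate an ideal containing $I^d$.
\end{theorem}

We denote integral closure by a bar, and Hilbert--Samuel multiplicity
by $\mult$.

\begin{proposition}[\cite{LT,HS,Lech}]\label{pr:closure}
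Let $\fa=\langle G_1,\ldots,G_s\rangle$ be a proper ideal of the ring
$\CC\{x\}$ of convergent power series.
\begin{enumerate}
\item[(i)] A germ $\phi$ lies in $\overline{\fa}$ if and only if
$|\phi|$ is bounded by a constant multiple of $\max_i|G_i|$ near $0$.
This holds if and only if $\ord\phi(x(t))\ge\min_i\ord G_i(x(t))$ for
every analytic arc with $x(0)=0$.
\item[(ii)] If $\fc\subset\overline{\fa}$ has finite colength, then so
has $\fa$, and $\mult\fa\le\mult\fc$. Moreover,
$\mult\fc^2=2^n\mult\fc$ and $\mult\fc\le n!\,\ell(\fc)$. If $s=n$,
then $\mult\fa=\ell(\fa)$.
\end{enumerate}
\end{proposition}

\section{Heights and isolation radii}\label{sec:heights}

In this section $F_1,\ldots,F_n\in\ZZ[x]$ vanish at the origin, and the
ideal $I=\langle F_1,\ldots,F_n\rangle\subset\cO$ has colength
$\mu<\infty$. We assume that the coefficient of $x^\alpha$ in each
$F_i$ is at most $2^\tau(|\alpha|+1)$ in absolute value. This covers
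both polynomials of size at most $\tau$ and their gradients. Put
\[
k:=\max\{1,\dim\ker DF(0)\}.
\]
Let $\widehat F_i$ be the part of $F_i$ of degree at most $\mu$. Since
$F_i-\widehat F_i\in\fm I$, the $\widehat F_i$ also generate $I$. They
satisfy $\|\widehat F_i\|_1\le e^{C(\tau+\ln\mu)}$.

\subsection{On heights of dual spaces}

For an ideal $\fa\subset\cO$ of finite colength, let $\fa^\perp$ be the
space of linear functionals on $\cO$ that vanish on $\fa$. We identify
$\Lambda\in\fa^\perp$ with the finitely supported sequence
$(\Lambda(x^\alpha))_\alpha$, and use the Euclidean norm on such
sequences. The integer sequences in $\fa^\perp$ form a lattice
$\fa^\perp_\ZZ$ of rank $\ell(\fa)$.

\begin{definition}
The \emph{height} $h(\fa)$ is the natural logarithm of the covolume of
$\fa^\perp_\ZZ$ in its real span.
\end{definition}

The square of the covolume is a positive integer, so $h(\fa)\ge0$.
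Monomial ideals, including $\cO$, have height $0$.

\begin{lemma}\label{le:basic}
If $\ell(\fb)<\infty$ and $0\ne G\in\ZZ[x]$, then
\[
h(\fb+\langle G\rangle)+h(\fb:G)\le h(\fb)+\ell(\fb:G)\ln\|G\|_1 .
\]
\end{lemma}

\begin{proof}
Define $(G^*\Lambda)(v)=\Lambda(Gv)$. The operator $G^*$ is an integer
combination of shifts, so it preserves integrality and has norm at most
$\|G\|_1$. Dualizing the exact sequence
\[
0\to\cO/(\fb:G)\xrightarrow{\ G\ }\cO/\fb\to
\cO/(\fb+\langle G\rangle)\to0,
\]
we see that $G^*$ maps $\fb^\perp$ onto $(\fb:G)^\perp$ with kernel
$(\fb+\langle G\rangle)^\perp$. Project $\fb^\perp_\ZZ$ to the
orthogonal complement of this kernel. The image is a lattice of rank
$\ell(\fb:G)$ and covolume $\exp(h(\fb)-h(\fb+\langle G\rangle))$, and
$G^*$ maps it injectively into $(\fb:G)^\perp_\ZZ$. Comparing covolumes
gives the inequality.
\end{proof}

\begin{lemma}\label{le:two}
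Let $G_1,\ldots,G_n\in\ZZ[x]\cap\fm$ generate an ideal $\fa$ of finite
colength.
\begin{enumerate}
\item[(i)] If $\fb\subset\fa$ has finite colength, then
$h(\fa)\le h(\fb)+\ell(\fb)\max_i\ln\|G_i\|_1$.
\item[(ii)] If $\fa'=\langle G_1^{a_1},\ldots,G_n^{a_n}\rangle$ with
all $a_i\ge1$, then
\[
\frac{h(\fa)}{\ell(\fa)}\le\frac{h(\fa')}{\ell(\fa')}
+\sum_{i=1}^n(a_i-1)\ln\|G_i\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Add the $G_i$ to $\fb$ one at a time. Use Lemma~\ref{le:basic}, the
nonnegativity of heights, and the identity
$\ell(\fb:G)=\ell(\fb)-\ell(\fb+\langle G\rangle)$.

(ii) It suffices to change one generator. Let
$\fb_a=\langle G_1^a,G_2,\ldots,G_n\rangle$. Then
$\fb_a+\langle G_1\rangle=\fa$ and $\fb_a:G_1=\fb_{a-1}$, so
\[
h(\fa)+h(\fb_{a-1})\le h(\fb_a)+(a-1)\ell(\fa)\ln\|G_1\|_1 .
\]
Sum over $a=1,\ldots,a_1$ and divide by $a_1\ell(\fa)=\ell(\fb_{a_1})$.
\end{proof}

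Next we connect $I$ to $\fm$ by a chain of complete intersections. Set
\[
\nu_j:=n\big\lceil(j+1)\mu^{1/(j+1)}\big\rceil\quad(0\le j<k),
\qquad \nu_j:=n\quad(k\le j\le n).
\]

\begin{lemma}\label{le:flag}
There are integer linear forms $L_1,\ldots,L_n$ and integer linear
combinations $G_1,\ldots,G_n$ of the $\widehat F_i$ such that the
ideals
\[
\fa_j:=\langle L_1,\ldots,L_j,G_{j+1},\ldots,G_n\rangle
\qquad(0\le j\le n)
\]
satisfy $\fa_0=I$ and $\fm^{\nu_j}\subset\fa_j$. They can be chosen
with $\ln\|L_i\|_1$ and $\ln\|G_i\|_1$ at most
$\lambda:=C(\tau+\ln\mu)$.
\end{lemma}

\begin{proof}
Fix $j$ and let $\nu=\nu_j/n$. We first claim that
$\fm^\nu\subset I+\langle L_1,\ldots,L_j\rangle$ for generic $L_i$.
This is clear for $j=0$. It is also clear for $j\ge k$, because the
maximal ideal $\fn$ of $\cO/I$ is generated by $k$ elements. For
$0<j<k$ we have
\[
\sum_{i=0}^{\nu}\dim\fn^i/\fn^{i+1}\le\mu<\binom{\nu+j+1}{j+1}
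=\sum_{i=0}^\nu\binom{i+j}{j},
\]
so Theorem~\ref{th:ES} applies for some $1\le i\le\nu$. This proves the
claim. By Theorem~\ref{th:BS} in $\cO/\langle L_1,\ldots,L_j\rangle$,
the inclusion $\fm^{\nu_j}\subset\fa_j$ holds for a Zariski dense set
of values of the parameters defining the $L_i$ and $G_i$. (For $j=n$
this is trivial.)

To find small parameters, work modulo $\fm^{\nu_j+1}$. Form the
coefficient matrix of all monomial multiples of the generators of
$\fa_j$, and a second matrix by appending the monomials of degree
$\nu_j$. By Nakayama's lemma, the inclusion holds exactly when the two
ranks agree. By density, the generic ranks agree. Hence the inclusion
holds wherever the first matrix has its generic rank. This is
guaranteed by the nonvanishing of one minor, of degree at most
$(\nu_j+1)^n$ in the parameters.

Multiply these minors, for all $j$, by the determinant of the matrix
expressing the $G_i$ through the $\widehat F_i$. The product is nonzero
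and has degree at most $C\mu^n$. So it is nonzero at an integer point
with coordinates bounded by $C\mu^n$.
\end{proof}

\begin{theorem}\label{th:height}
We have $h(I)\le C\mu^{\ln k+4.5}(\tau+\ln\mu)$.
\end{theorem}

\begin{proof}
Let $\fa_j^{[r]}$ be generated by the $r$th powers of the $n$ given
generators of $\fa_j$, and let $\ell_j=\ell(\fa_j)$. Note that
$\fa_j^{[r]}\supset\fa_j^{nr}$. Call a number $\Psi$ \emph{admissible
for $j$} if
\[
\ell_j\lambda\le\Psi\qquad\text{and}\qquad
h(\fa_j^{[r]})\le\Psi r^{n+1}\quad\text{for all }r\ge1 .
\]
Since $\fa_n=\fm$, Lemma~\ref{le:two}(i) with $\fb=\fm^{nr}$ shows that
$n^n\lambda$ is admissible for $n$.

Suppose that $\Psi$ is admissible for $j'=j+b$, where $b\ge1$, and put
$N=n\nu_j$. We claim that
\begin{equation}\label{eq:step}
(n+2)N^{b+1}\Psi\quad\text{is admissible for }j.
\end{equation}
Indeed, $\fa_j^{[r]}$ contains $\fm^{Nr}$, and hence it contains
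\[
\fb:=\langle L_1^r,\ldots,L_j^r,\ L_{j+1}^{Nr},\ldots,L_{j'}^{Nr},\
G_{j'+1}^r,\ldots,G_n^r\rangle .
\]
The colength of $\fb$ is $N^br^n\ell_{j'}$. For $r=1$ this gives
$\ell_j\lambda\le N^b\Psi$. Raising the first $j$ and the last $n-j'$
generators of $\fb$ to the power $N$ produces $\fa_{j'}^{[Nr]}$. By
Lemma~\ref{le:two}(ii),
\[
\frac{h(\fb)}{\ell(\fb)}\le
\frac{\Psi(Nr)^{n+1}}{(Nr)^n\ell_{j'}}+nNr\lambda .
\]
Now Lemma~\ref{le:two}(i) yields
\[
h(\fa_j^{[r]})\le h(\fb)+\ell(\fb)r\lambda
\le N^{b+1}r^{n+1}\big(\Psi+(n+1)\ell_{j'}\lambda\big),
\]
which proves \eqref{eq:step}.

If $k<n$, we first pass from $n$ to $k$, at the cost of a factor $C$.
Let $s_0\ge0$ be the largest integer with $s_0^2<k$. We then pass from
$k$ successively to $s_0^2,(s_0-1)^2,\ldots,0$. The step that ends at
$j=s^2$ has $b\le2s+1$ and $N\le C\mu^{1/(s^2+1)}$. Therefore
$h(I)\le C\mu^E\lambda$, where
\[
E=\sum_{s=0}^{s_0}\frac{2s+2}{s^2+1}
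\le\Big(1+\ln\frac k2\Big)+(1+\pi\coth\pi)<\ln k+4.5 .
\]
Here we compared the sum of $2s/(s^2+1)$ with an integral, and used
$\sum_{s\ge0}2/(s^2+1)=1+\pi\coth\pi<4.16$.
\end{proof}

\subsection{On isolation radii}

\begin{theorem}\label{th:sep}
Let $M=C\tau\mu^{\ln k+5}$, with $C$ sufficiently large.
\begin{enumerate}
\item[(i)] There is an integer $1\le\Delta\le e^M$ such that, whenever
$|\alpha|=\mu$, the term $\Delta x^\alpha$ lies in the ideal of
$\ZZ[x]$ generated by the $F_i$ and the monomials of degree $\mu+1$.
\item[(ii)] For $x\in\CC^n$ with $\|x\|\le e^{-M}$ we have
$\|F(x)\|\ge e^{-M}\|x\|^\mu$. In particular, the origin is the only
root of $F$ in this ball.
\end{enumerate}
\end{theorem}

\begin{proof}
Introduce a second set of variables $\xi$, and write
\[
\widehat F_i(\xi)-\widehat F_i(x)=\sum_jA_{ij}(\xi,x)(\xi_j-x_j)
\]
by telescoping each monomial. Let $\Theta=\det(A_{ij})$. Telescoping
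$\xi^\alpha-x^\alpha$ in the same way and using the adjugate matrix, we
obtain for $|\alpha|=\mu$ an identity
\begin{equation}\label{eq:bez}
\Theta(\xi,x)(\xi^\alpha-x^\alpha)
=\sum_iV_i(\xi,x)\big(\widehat F_i(\xi)-\widehat F_i(x)\big).
\end{equation}
The polynomials $\Theta$ and $V_i$ have integer coefficients, and their
$1$-norms are at most $e^{C(\tau+\ln\mu)}$.

By Cramer's rule, $I^\perp$ is spanned by vectors whose nonzero entries
are, up to sign, maximal minors of a basis of $I^\perp_\ZZ$. These
minors are at most $e^{h(I)}$ in absolute value, by the Cauchy--Binet
formula. Wiebe's lemma says that $\Theta(\cdot,0)\notin I$. So there is
$\Lambda\in I^\perp_\ZZ$, with entries bounded by $e^{h(I)}$, for which
$\Delta:=\Lambda(\Theta(\cdot,0))$ is a positive integer.

Apply $\Lambda$ to \eqref{eq:bez} in the variables $\xi$. It
annihilates the multiples of $\xi^\alpha$ and of the
$\widehat F_i(\xi)$. Hence
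\[
\delta(x)x^\alpha=\sum_iU_i(x)\widehat F_i(x),\qquad\delta(0)=\Delta,
\]
where $\delta,U_i\in\ZZ[x]$ have $1$-norms at most $e^{M_0}$, with
$M_0=h(I)+C(\tau+\ln\mu)$. By Theorem~\ref{th:height},
$M_0\le C\tau\mu^{\ln k+5}$. This proves (i).

Now let $r=\max_j|x_j|\le e^{-M_0}/4$, and choose $\alpha$ with
$|x^\alpha|=r^\mu$. Then $|\delta(x)|\ge1/2$ and
$|F_i(x)-\widehat F_i(x)|\le C2^\tau(2r)^{\mu+1}$. Thus
\[
r^\mu/2\le ne^{M_0}\big(\|F(x)\|+C2^\tau(2r)^{\mu+1}\big).
\]
For $r\le e^{-M}$ the last term contributes at most $r^\mu/4$ to the
right side, and (ii) follows.
\end{proof}

\section{Faithful radii and Milnor numbers}\label{sec:faithful}

We return to \eqref{eq:P}. Theorem~\ref{th:sep} will give condition (i)
of Definition~\ref{def:faithful}. That condition alone does not
determine the type: the origin is the only critical point of
$x_1^2+(1-x_1)x_2^4$, and it is a local minimizer but not a global one
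\cite{GP}. So we must follow the branches of the tangency variety.

Let $y^*\in\QQ^l$ be the Lagrange multiplier at the origin. Replace $f$
by $f-\sum y_i^*g_i$ and clear denominators. This multiplies $f|_S$ by
a positive constant, and by Cramer's rule the new size is at most
$C\tau$. We may therefore assume that $\nabla f(0)=0$. Put
$H=\nabla^2f(0)$ and $T=\ker Dg(0)$. Let $k$ be the nullity of the
quadratic form $H|_T$, or $k=1$ if this form is nondegenerate.

For $z=(x,y)\in\CC^{n+l}$, define
\[
\cL(z)=f(x)-\sum_{i=1}^ly_ig_i(x),\qquad q(x)=x^TPx,\qquad
\cF(z,t)=\nabla_z(\cL-tq).
\]
Every real solution of $\cF=0$ has $x\in\Gamma_P$. The system
$\nabla\cL$ has multiplicity $\mu$ at $z=0$, and the kernel of its
Jacobian there is isomorphic to the kernel of $H|_T$. So
Theorem~\ref{th:sep} applies to $\nabla\cL$ with
$M=C\tau\mu^{\ln k+5}$. We also set
\[
\cH=D_z\cF,\qquad
W=\det\begin{pmatrix}\cH&-\nabla_zq\\ (\nabla_zq)^T&0\end{pmatrix},
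\qquad w=fW .
\]
Thus $W$ is the Jacobian determinant of $(z,t)\mapsto(\cF,q)$. The
polynomial $\chi(t):=\det\cH(0,t)$ equals $\det((H-2tP)|_T)$ up to a
nonzero factor independent of $t$ and $P$.

\subsection{On the branches of the tangency variety}

The algebra $\cA=\CC[[z,t]]/\langle\cF\rangle$ is Cohen--Macaulay and
finite over $\CC[[t]]$, hence free of rank $\mu$. So $\cF=0$ has $\mu$
solutions $z_1(t),\ldots,z_\mu(t)$ in Puiseux series of positive order,
counted with multiplicity. One of them is $z_1=0$, and it is simple
because $\chi\ne0$. Let
\[
\Pi(t):=\prod_{i=2}^\mu w(z_i(t),t).
\]
Since $w(0,t)=0$, this is the elementary symmetric function of degree
$\mu-1$ of all the $\mu$ values of $w$. Up to sign, it is a coefficient
of the characteristic polynomial of multiplication by $w$ on $\cA$.

\begin{lemma}\label{le:generic}
There is a nonzero polynomial $\cD$ in the entries of $P$, of degree at
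most $C\mu$, with the following property. If $P$ is positive definite
and $\cD(P)\ne0$, then $\ord\Pi\le(n^2+5n)\mu$ and the nonzero roots of
$\chi$ are simple.
\end{lemma}

\begin{proof}
First take a positive definite $P$ whose entries $p_{ij}$, $i\le j$,
are algebraically independent over $\QQ$. For every symmetric matrix
$Q$ there is a derivation $\partial$ of $\CC$ with $\partial P=Q$. We
apply it to Puiseux series coefficientwise, which does not decrease
orders. A prime will denote $d/dt$.

Let $z=(x,y)$ be one of $z_2,\ldots,z_\mu$. Its coordinates lie in some
ring $\mathcal V=\CC[[t^{1/N}]]$. The equation
$Dg(x)^Ty=\nabla f(x)-2tPx$ gives $\ord y\ge\ord x=:a$, so $a<\infty$.
The vector $\cH(0,t)z$ has order at least $2a$. Multiplying it by the
adjugate matrix, we get $\ord\chi+a\ge2a$, and so $a\le n$.

Applying $\partial$ to $\cF(z,t)=0$ gives
\[
\cH\,\partial z=(2tQx,0).
\]
As $Q$ varies, the vectors $Qx$ generate $t^a\mathcal V^n$. The last
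$l$ rows of $\cH$ define a surjection onto $\mathcal V^l$, because
$Dg(0)$ has rank $l$. Hence the cokernel of $\cH$ is a quotient of
$(\mathcal V/t^{1+a}\mathcal V)^n$, and
\[
\ord\det\cH\le n(1+a).
\]

The critical value $\varphi=\cL(z)-tq(x)=f(x)-tq(x)$ has positive order
and satisfies
\[
\partial\varphi=-t\,x^TQx,\qquad\varphi'=-q(x).
\]
A suitable $Q$ in the first identity gives $\ord\varphi\le1+2a$. The
second identity then gives $\ord q(x)\le2a$, so $\ord q(x)=2a$. It also
gives $f(x)'=t\,q(x)'$, so $\ord f(x)=2a+1$. Finally,
$\cH z'=\nabla_zq$, and the Schur complement formula shows that
$W=\det\cH\cdot q(x)'$. Altogether,
\[
\ord w(z,t)\le n(1+a)+4a\le n^2+5n .
\]
Thus $\omega:=\ord\Pi\le(n^2+5n)\mu$ for this $P$.

Now let $P$ vary. If $X$ is a symmetric matrix of indeterminates, then
$\QQ[[z,X]]/\langle\nabla_z(\cL-x^TXx)\rangle$ is free of rank $\mu$
over $\QQ[[X]]$, and $\cA$ is obtained from it by substituting $X=tP$.
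Moreover, $w$ is a polynomial in $z,t,P$ of degree at most $2n$ in $P$.
Therefore the coefficient of $t^\omega$ in $\Pi$ is a polynomial
$\cD_1(P)$ of degree at most $\omega+2n\mu$. We have just seen that
$\cD_1\ne0$.

For every positive definite $P$, the order of $\chi$ at $0$ is the
nullity of $H|_T$. Divide $\chi$ by this power of $t$. Let $\cD_2(P)$
be the discriminant of the quotient, or $1$ if the quotient has degree
at most one. Then $\deg\cD_2\le C$. Taking $P|_T$ suitably diagonal in
a basis that diagonalizes $H|_T$, we see that $\cD_2\ne0$. Put
$\cD=\cD_1\cD_2$.
\end{proof}

A grid of diagonally dominant matrices contains a positive definite
integer matrix $P$ with $\cD(P)\ne0$ and $\|P\|\le C\mu$. After
increasing $\tau$ by a constant, it satisfies the following condition,
which we assume for the rest of this section:
\begin{equation}\label{eq:good}
P\in\ZZ^{n\times n}\text{ is positive definite},\qquad\cD(P)\ne0,
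\qquad\|P\|\le2^\tau\mu .
\end{equation}
On the complex ball of radius $1/2$, the derivatives of order at most
three of $f$ and the $g_i$ are bounded by $2^{C\tau}$, regardless of
the degrees.

\begin{lemma}\label{le:complex}
Let $\varepsilon=\exp(-C\mu^2M)$, with $C$ sufficiently large. If
$\cF(z,t)=0$, $0<\|z\|\le\varepsilon$ and $|t|\le\varepsilon$, then
$t\ne0$ and $w(z,t)\ne0$.
\end{lemma}

\begin{proof}
Theorem~\ref{th:sep}(ii) gives $t\ne0$. Enlarging the constant in $M$,
we may assume that $|w|\le1$ and $\|\nabla_zq\|<1$ whenever
$\|z\|\le e^{-M}$ and $|t|\le1$. Put $\sigma=e^{-(\mu+1)M}$. On the
sphere $\|z\|=e^{-M}$ we have $\|\nabla\cL\|\ge\sigma$. By Rouch\'e's
theorem, for $|t|<\sigma$ the system $\cF(\cdot,t)$ has exactly $\mu$
zeros inside this sphere, counted with multiplicity, and none on it.

Symmetric polynomials in the values of $w$ at these zeros are
holomorphic in $t$. So $\Pi=\sum\pi_jt^j$ is holomorphic and bounded by
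$1$ for $|t|<\sigma$, and $|\pi_j|\le\sigma^{-j}$. If $w$ vanishes at
one of the zeros other than $z=0$, then $\Pi(t)=0$.

Let $\Delta$ be as in Theorem~\ref{th:sep}(i). We claim that
\begin{equation}\label{eq:integral}
\Delta^{(\mu+1)j}\pi_j\in\ZZ\qquad\text{for all }j.
\end{equation}
Granting this, let $\omega=\ord\Pi\le C\mu$. Then
$|\pi_\omega|\ge\sigma^\omega$, and for
$0<|t|\le\sigma^{2\omega+1}/4$ we get
\[
|\Pi(t)|\ge|t|^\omega\big(\sigma^\omega-2|t|\sigma^{-\omega-1}\big)>0 .
\]
This proves the lemma.

It remains to prove \eqref{eq:integral}. Put $z=\Delta\tilde z$ and
$t=\Delta^{\mu+1}s$. Let $\cB$ be the image of $\ZZ[[\tilde z,s]]$ in
$\cA$, and let $\fn\subset\cB$ be generated by the coordinates of
$\tilde z$. In $\cA$ we have $\nabla\cL=t\nabla_zq$. Dividing the
relations of Theorem~\ref{th:sep}(i) by $\Delta^{\mu+1}$, we obtain
$\fn^\mu\subset s\cB+\fn^{\mu+1}$. Since $\fn$ lies in the Jacobson
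radical, Nakayama's lemma gives $\fn^\mu\subset s\cB$. So $\cB/s\cB$ is
a finitely generated abelian group. As a subring of $\cA$, the ring
$\cB$ is $s$-adically separated. Hence it is finite over $\ZZ[[s]]$
\cite[Theorem~8.4]{Mat}, and $w\in\cB$ is integral over $\ZZ[[s]]$.

Choose $\mu$ monomials in $\tilde z$ that form a basis of
$\QQ[[z]]/\langle\nabla\cL\rangle$. They form a basis of $\cA$ over
$\CC[[s]]$. They also span $(\cB/s\cB)\otimes\QQ$, so they generate the
localization of $\cB$ at the prime $\langle s\rangle$ of $\ZZ[[s]]$.
Thus the matrix of multiplication by $w$ in this basis has entries in
the fraction field of $\ZZ[[s]]$. Its eigenvalues are integral over
$\ZZ[[s]]$, which is a normal domain. Hence its characteristic
polynomial has coefficients in $\ZZ[[s]]$, and \eqref{eq:integral}
follows.
\end{proof}

The multiplier $t$ need not be small on $\Gamma_P$. The next lemma
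shows that it is small at the points that could violate
Definition~\ref{def:faithful}.

\begin{lemma}\label{le:real}
Let $K=(2^\tau\mu)^C$, with $C$ sufficiently large, and let
$u\in\Gamma_P$ with $0<\|u\|\le1/K$. There are unique real $y,t$ with
$\cF(u,y,t)=0$, and $\|y\|\le K\|u\|$. If $w(u,y,t)=0$, then also
$|t|\le K\|u\|$.
\end{lemma}

\begin{proof}
Put $r=\|u\|$. In this proof, the constants implied by $O(\cdot)$ are
at most $(2^\tau\mu)^C$. Since $P$ and $Dg(0)Dg(0)^T$ are invertible
integer matrices, their inverses are $O(1)$. So $Dg(u)$ has a right
inverse that is $O(1)$. From $g(u)=g(0)=0$ we get $Dg(u)u=O(r^2)$.

A relation $Pu=Dg(u)^T\eta$ would give $\eta=O(r)$ and $q(u)=O(r^3)$,
which is impossible. Hence $Pu$ and the $\nabla g_i(u)$ are linearly
independent, and there are unique $y,t$ with
\begin{equation}\label{eq:tan}
\nabla f(u)=Dg(u)^Ty+2tPu .
\end{equation}
Here $y=O((1+|t|)r)$. Taking the scalar product with $u$ gives
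\[
tq(u)=f(u)+O((1+|t|)r^3).
\]
Since $f(u)=O(r^2)$, we obtain $t=O(1)$ and $y=O(r)$. If $f(u)=0$, we
obtain $t=O(r)$.

Suppose now that $W(u,y,t)=0$. Let $T_u=\ker Dg(u)$, with the scalar
product defined by $P$, and let
\[
E=\nabla^2_{xx}\cL(u,y)-2tP=H-2tP+O(r).
\]
The $P$-orthogonal projection $\tilde u$ of $u/r$ to $T_u$ equals
$u/r+O(r)$. We have $Eu=\nabla f(u)-2tPu+O(r^2)$, so \eqref{eq:tan}
implies
\[
\xi^TE\tilde u=O(r)\|\xi\|\qquad\text{for all }\xi\in T_u .
\]
Take a nonzero vector in the kernel of the matrix defining $W$. Its
$x$-part $v$ is nonzero, by the linear independence proved above. It
lies in $T_u$ and is orthogonal to $\tilde u$. Moreover, $\xi^TEv=0$
for every $\xi\in T_u$ orthogonal to $\tilde u$.

Thus the self-adjoint operator that represents $E$ on $T_u$ has norm
$O(r)$ on the plane spanned by $\tilde u$ and $v$. So it has two
eigenvalues that are $O(r)$. There is a $P$-isometry $T\to T_u$ that
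differs from the inclusion of $T$ in $\RR^n$ by $O(r)$. By Weyl's
perturbation inequality, two roots of $\chi$, counted with
multiplicity, lie within $O(r)$ of $t$.

The polynomial $\chi$ has degree at most $n$ and integer coefficients
that are $O(1)$. By the classical univariate separation bound, its
distinct roots are at least $(2^\tau\mu)^{-C}$ apart. So the two roots
coincide, and by Lemma~\ref{le:generic} they are zero. Hence $t=O(r)$.
\end{proof}

\subsection{On the size of faithful radii}

\begin{theorem}\label{th:faithful}
For every $P$ satisfying \eqref{eq:good}, each $R$ with
\[
0<R\le\exp\big(-C\tau\mu^{\ln k+7}\big)
\]
is a $P$-faithful radius. In particular, this holds for some positive
definite integer matrix with $\|P\|\le C\mu$.
\end{theorem}

\begin{proof}
Let $\varepsilon$ and $K$ be as in Lemmas~\ref{le:complex}
and~\ref{le:real}. The least eigenvalue of $P$ is at least
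$\|P\|^{1-n}$. So for a suitable $C$, all points of $\BB_{P,R}$ have
norm at most $\varepsilon/(2K)$.

Let $0\ne u\in\Gamma_P\cap\BB_{P,R}$, with multipliers $y,t$. Then
$0<\|(u,y)\|\le\varepsilon$. If $t=0$ or $w(u,y,t)=0$, then
$|t|\le\varepsilon$ by Lemma~\ref{le:real}, and this contradicts
Lemma~\ref{le:complex}. Therefore
\[
t\ne0,\qquad f(u)\ne0,\qquad W(u,y,t)\ne0 .
\]
By the uniqueness of the multipliers, the first relation gives
condition (i) of Definition~\ref{def:faithful}. The second gives (iii).

By the third relation, $(\cF,q)$ is a local diffeomorphism at
$(u,y,t)$. So there is an arc in $\Gamma_P$ that starts at $u$ and
along which $q$ strictly decreases. Each connected component of
$\Gamma_P\cap\BB_{P,R}$ is compact, and it follows that $q$ can attain
its minimum on it only at the origin. This proves (ii).
\end{proof}

The consequence for the type of the point involves no choice of
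coordinates.

\begin{corollary}\label{cor:type}
Let $0<R\le\exp(-C\tau\mu^{\ln k+7})$. The origin is a local minimizer
(resp., maximizer) of \eqref{eq:P} if and only if $f(x)\ge0$ (resp.,
$f(x)\le0$) for all $x\in S$ with $\|x\|\le R$.
\end{corollary}

\begin{proof}
After enlarging $C$, this ball is contained in an ellipsoid provided by
Theorem~\ref{th:faithful}. Apply Theorem~\ref{th:GKJP}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The logarithm is needed already for unconstrained problems.

\begin{theorem}\label{th:sharp}
For each $n\ge4$ there is $c>0$ with the following property. For all
integers $\tau\ge\mu\ge1/c$, there are polynomials
$f_0,f_1\in\ZZ[x_1,\ldots,x_n]$ of size at most $\tau$ and a point
$u\in\QQ^n$ such that
\begin{enumerate}
\item[(i)] $f_0$ and $f_1$ vanish at the origin and have there a strict
local minimum, with Milnor number at most $\mu$;
\item[(ii)] $\nabla f_0(u)=0$ and $f_1(u)<0$;
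\item[(iii)] $0<\|u\|\le\exp(-c\,\tau\mu^{\ln n-1})$.
\end{enumerate}
\end{theorem}

\subsection{Construction}

Let $m=\lfloor n/2\rfloor-1$, so that $2m+1\le n-1$. By generic
projection, $(\PP^1)^m$ is isomorphic over $\QQ$ to a closed subvariety
$Y\subset\PP^{n-1}$. Denote by $(\xi_s:\eta_s)$ the coordinates of the
$s$th factor. By Serre's theorems we can fix $\kappa\ge1$ with the
following properties:
\begin{itemize}
\item $Y$ is defined as a scheme by a finite set $\cG_0$ of integer
forms of degree $\kappa$;
\item every section of $\mathcal O_Y(\kappa)$ is the restriction of a
form of degree $\kappa$;
\item for each $s$, the twist of $\mathcal O_Y(\kappa)$ by the pullback
of $\mathcal O(-1)$ from the $s$th factor is generated by finitely many
global sections $\sigma_{si}$.
\end{itemize}
After rescaling the $\sigma_{si}$, there are integer forms
$a_{si},b_{si}$ of degree $\kappa$ that restrict on $Y$ to
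$\sigma_{si}\xi_s$ and $\sigma_{si}\eta_s$, respectively. All these
data depend only on $n$.

Let $d$ and $\beta$ be positive integers. Define a nondecreasing
sequence by
\[
d_0=d_1=0,\qquad
d_s=\big\lceil d^{1/(m+2-s)}\big\rceil\quad(2\le s\le m+1).
\]
Thus $d_{m+1}=d$. Put $\zeta_1=2^{-\beta}$ and
$\zeta_s=\zeta_{s-1}^{d_s}$ for $2\le s\le m$. For $0\le s\le m$, let
$Y_s\subset Y$ be given by $\xi_r=\zeta_r\eta_r$ for $1\le r\le s$. Put
$Y_{m+1}=\emptyset$. The variety $Y_m$ is a rational point. Represent
it by $p\in\QQ^n$ with $p_\iota=1=\max_j|p_j|$ for some index $\iota$.

Let $\cG$ be the union of $\cG_0$ and the sets
\begin{align*}
\cG_1&=\{2^\beta a_{1i}-b_{1i}\}_i,\\
\cG_s&=\{a_{si}\,b_{s-1,j}^{d_s}-b_{si}\,a_{s-1,j}^{d_s}\}_{i,j}
\qquad(2\le s\le m),\\
\cG_{m+1}&=\{a_{mi}^{d+1}-x_\iota\,b_{mi}^{d+1}\}_i .
\end{align*}
For $1\le s\le m$, the forms in $\cG_s$ restrict on $Y_{s-1}$ to the
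products of $\xi_s-\zeta_s\eta_s$ with a family of sections that have
no common zero. By induction, $\cG_0\cup\cdots\cup\cG_s$ defines the
reduced scheme $Y_s$. Since $a_{mi}(p)=\zeta_mb_{mi}(p)$, all
polynomials in $\cG$ vanish at
\[
u:=\zeta_m^{d+1}p .
\]
We have
\[
1+\frac12+\cdots+\frac1m\ge1+\ln\frac{m+1}2\ge1+\ln\frac n5>\ln n-1,
\]
and therefore
\begin{equation}\label{eq:u}
0<\|u\|\le\sqrt n\,2^{-\beta d_2\cdots d_{m+1}}
\le\sqrt n\,2^{-\beta d^{\ln n-1}} .
\end{equation}

\subsection{Multiplicity}

Put $\rho(x)=\max_{G\in\cG}|G(x)|$ and $D=\kappa(d+1)$. The symbol
$\lesssim$ will denote an inequality near $0\in\CC^n$, up to a constant
that may depend on all the data.

\begin{lemma}\label{le:mult}
We have $\|x\|^D\lesssim\rho(x)$. Moreover, there is an ideal
$\fc\subset\CC\{x\}$ of colength at most $Cd$ such that
$|\phi|\lesssim\rho$ for all $\phi\in\fc$.
\end{lemma}

\begin{proof}
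The forms in $\cG_0,\ldots,\cG_m$ and the forms $a_{mi}^{d+1}$ have
degrees at most $D$, and they have no common zero in $\PP^{n-1}$. The
terms $x_\iota b_{mi}^{d+1}$ have degree $D+1$. This proves the first
assertion.

Let $0\le s\le m+1$, and let $\phi$ be a form of degree $\kappa$ that
vanishes on $Y_s$. Then
\begin{equation}\label{eq:phi}
\|x\|^{\kappa d_s}|\phi(x)|\lesssim\rho(x).
\end{equation}
For $s=m+1$ this follows from the first assertion. For $s\le m$, the
form $\phi$ lies, near each point of the unit sphere, in the ideal
generated by $\cG_0\cup\cdots\cup\cG_s$. These generators are forms of
degree at most $\kappa(d_s+1)$, so compactness and homogeneity give
\eqref{eq:phi}.

The cone over $Y_s$ has codimension $n-m-1+s$ in $\CC^n$, and it is the
zero set of forms of degree $\kappa$. For $s\le m$ one can take $\cG_0$
and the forms $a_{ri}-\zeta_rb_{ri}$ with $r\le s$. Let
$s(j)=\max\{0,j-n+m+1\}$ for $1\le j\le n$. The cone over $Y_{s(j)}$
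then has codimension at least $j$. So we can choose successively forms
$\phi_j$ of degree $\kappa$, vanishing on $Y_{s(j)}$, such that
$\phi_1,\ldots,\phi_n$ is a regular sequence. Put
\[
\fc=\sum_{j=1}^n\phi_j\,\langle\phi_1,\ldots,\phi_n\rangle^{d_{s(j)}} .
\]
By \eqref{eq:phi}, its elements satisfy the required estimate.

The ring $\CC\{x\}$ is free of rank $\kappa^n$ over
$\CC\{\phi_1,\ldots,\phi_n\}$. Hence $\ell(\fc)$ is $\kappa^n$ times
the number of monomials in the $\phi_j$ that lie outside $\fc$.
Consider such a monomial, other than $1$, and let $j$ be the least
index that occurs in it. It is $\phi_j$ times a monomial of degree less
than $d_{s(j)}$ in $\phi_j,\ldots,\phi_n$. There are none if
$s(j)\le1$. If $s=s(j)\ge2$, their number is at most
\[
d_s^{\,n-j+1}=d_s^{\,m+2-s}\le2^nd .
\]
Thus $\ell(\fc)\le\kappa^n(1+n2^nd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
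For $\epsilon\in\{0,1\}$, consider
\[
f_\epsilon=\sum_{G\in\cG}c_GG^2-\epsilon\,(x_1^2+\cdots+x_n^2)^{D+1}.
\]
If all the $c_G$ are positive, the origin is a strict local minimizer
by Lemma~\ref{le:mult}. Also $f_0\ge0$, $f_0(u)=0$ and $f_1(u)<0$,
which gives (ii).

To bound the Milnor number, first let the $c_G\in\CC$ be algebraically
independent over $\QQ$. Let $J\subset\CC\{x\}$ be the Jacobian ideal of
$f_\epsilon$. Take an analytic arc $x(t)$ with $x(0)=0$, and let
$a=\ord\nabla f_\epsilon(x(t))$. By the chain rule,
$\ord f_\epsilon(x(t))\ge a$. Extend $\partial/\partial c_G$ to a
derivation $\partial$ of $\CC$, acting on series coefficientwise. Then
\[
G(x(t))^2=\partial\big(f_\epsilon(x(t))\big)
-\nabla f_\epsilon(x(t))^T\partial x(t)
\]
has order at least $a$. By Proposition~\ref{pr:closure}(i), all the
$G^2$ lie in $\overline J$, and hence $\fc^2\subset\overline J$.
Proposition~\ref{pr:closure}(ii) gives
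\[
\ell(J)=\mult J\le\mult\fc^2\le2^nn!\,\ell(\fc)\le Cd .
\]

Take $d=\lfloor c_0\mu\rfloor$ and $\beta=\lfloor\tau/4\rfloor$, where
$c_0>0$ is small and depends only on $n$. Then $\ell(J)\le\mu$. This
inequality is equivalent to $\ell(J+\fm^{\mu+1})\le\mu$. So it persists
as long as a certain minor is nonzero, and this minor has degree at
most $(\mu+1)^n$ in the $c_G$. We can therefore choose positive
integers $c_G\le C\mu^n$ for which it holds, which proves (i). For this
choice,
\[
\|f_\epsilon\|_1\le C\mu^n(4^\beta+C^d)\le2^\tau,
\]
provided that $c_0$ is small, $\mu$ is large and $\tau\ge\mu$. Finally,
(iii) follows from \eqref{eq:u}.
\end{proof}

We can now state \eqref{eq:main} precisely. Let $\gamma_n$ be the
infimum of the numbers $\gamma\ge0$ for which there is a constant $B$
with the following property: every problem \eqref{eq:P} satisfying our
standing assumptions has a $P$-faithful radius
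$R\ge\exp(-B\tau\mu^\gamma)$, for some positive definite integer matrix
$P$ with $\|P\|\le B\mu$.

\begin{corollary}\label{cor:gamma}
For $n\ge4$ we have $\ln n-1\le\gamma_n\le\ln n+7$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:faithful}, since $k\le n$. The point
$u$ of Theorem~\ref{th:sharp} is a KKT point of $f_0$. So every
$P$-faithful radius of $f_0$ is less than $\|P\|^{1/2}\|u\|$. Let
$\tau=\mu\to\infty$.
\end{proof}

\begin{remark}
The polynomial $f_1$ shows that the exponent in
Corollary~\ref{cor:type} cannot be lowered below $\ln n-1$. Hence the
logarithm is not caused by the particular conditions in the definition
of a faithful radius. The square system $\nabla f_0$ shows the same for
the separation bound in Theorem~\ref{th:sep}.
\end{remark}

\section{Conclusions}

For integer data of $\tau$ bits and arbitrary degree, a faithful radius
at a KKT point of Milnor number $\mu$ requires $\tau\mu^{\ln n+O(1)}$
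bits in the worst case, up to a factor depending on $n$. The same is
true of the radius in which a local minimizer remains a global one, and
of the isolation radius of a root of multiplicity $\mu$.

We have treated equality constraints. Active inequalities can be
converted into equalities by squared slack variables, as in
\cite[Section~5]{GKJP}; the numbers $n$, $k$ and $\mu$ then refer to
the converted problem. Our results say nothing about KKT points that
are isolated over $\RR$ but not over $\CC$, since for these
$\mu=\infty$. The exact value of $\gamma_n$ within the interval
\eqref{eq:main} remains open.

\end{document}
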